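# Robust and Efficient Estimation of Binary-Choice Regression Models with an Unknown Monotone Link

Claude

*Autonomous unpublished manuscript*

The robust and asymptotically efficient binary-choice estimator of Čížek (2007) requires a known link function. We construct an estimator whose robustness requires only that the link be monotone. The error of an index is measured by the mean absolute distance from the true choice probabilities to the nearest non-decreasing function of that index. For $n$ conditionally independent responses, any design in $p$ dimensions, and any monotone link, this error is with high probability at most $2m/n+9\sqrt{p\ln n/n}$ after an unknown number $m$ of arbitrary insertions, deletions, and misclassifications. The bound cannot in general be improved by more than a factor of order $\sqrt{\ln n}$.

For i.i.d. data in a fixed dimension $p\ge2$, with a design density bounded away from zero on some ball, the maximum bias and the breakdown point are within a factor of two of the best attainable by any estimator that is consistent for all monotone links. For clean i.i.d. data in a fixed dimension, a Lipschitz link, and integrable regressors, the estimator equals with probability tending to one the maximum likelihood estimator if a working model is correct, and the Klein–Spady estimator if that model is at a positive distance from the truth, provided the estimator concerned is $\sqrt n$-consistent. A variant retains the bias bound and the efficiency for absolutely regular data with mixing coefficients $O(1/k)$.

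JEL classification: C13, C14, C25

Keywords: asymptotic efficiency, binary-choice regression, breakdown point, isotonic regression, single-index model, submodularity

## 1. INTRODUCTION

A binary-choice model states that $P(y_i=1|\mathbf x_i)=F(\mathbf x_i^\top\boldsymbol\beta_0)$ for a non-decreasing link $F$. An analyst who fits a probit or logit by maximum likelihood (MLE) runs two risks. A few misclassified leverage points can drive the estimate to zero (Croux et al. 2002), and the chosen link can be wrong. We want protection against both at no asymptotic cost when neither occurs.

For a known link, the first risk is addressed by Bianco and Yohai (1996), Gervini (2005), Das et al. (2026), and Valdora and Yohai (2026), among others. Our starting point is Čížek (2007). According to his Theorems 1 and 3, a symmetrically trimmed likelihood estimator with data-driven trimming keeps the breakdown point of its most robust member and has the limit distribution of MLE. These theorems assume a known, smooth, log-concave link and do not bound the error under contamination. An extension to unknown monotone links is suggested there but not carried out.

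For an unknown link, $\sqrt n$-consistent estimators are given by Han (1987; see Sherman 1993), Klein and Spady (1993), and Groeneboom and Hendrickx (2018). Ma and Cai (2025) give a finite-sample analysis of Han's estimator. These results concern clean data and regular designs. Wang et al. (2025) treat unknown monotone links and adversarial responses in polynomial time, for Gaussian regressors and a sample size that is quadratic in $p$ and polynomial in the inverse accuracy. Arbitrary designs are covered by general minimum-distance and $\rho$-estimators (Yatracos 1985; Chen et al. 2016; Baraud and Chen 2020; Baraud 2021). Their bounds, however, include the cost of estimating the whole regression function, which is at least of order $n^{-1/3}$ for monotone links.

We show that the index can be estimated without paying this cost. For conditionally independent responses, our estimator has index error at most $2m/n+9\sqrt{p\ln n/n}$, in the loss defined in Section 2, for every design and every monotone link. To our knowledge, such a bound is new even for $m=0$. The main tool is a linear statistic that compares two indices. Its mean equals the error of the first index whenever the second is correct, whatever the link, and one outlier changes it by at most one. Used as a check on the classical estimators, it also yields parametric or semiparametric efficiency under the conditions of Theorem 3.

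Section 2 defines the estimator. Section 3 gives its robust and asymptotic properties, and Section 4 gives lower bounds and a bound on the angular error. Auxiliary results and proofs are in Appendices A and B.

## 2. MONOTONE BINARY-CHOICE MODEL AND ITS ESTIMATION

Let $\mathcal G$ be the set of all non-decreasing functions from $\mathbb R$ to $[0,1]$. The model is

$$P(y_i=1|\mathbf x_i)=F(\mathbf x_i^\top\boldsymbol\beta_0),\qquad \boldsymbol\beta_0\in\mathbb R^p,\quad F\in\mathcal G. \tag{1}$$

The link absorbs the intercept and the length of $\boldsymbol\beta_0$. In a discrete design even the direction of $\boldsymbol\beta_0$ need not be identified, so we use a loss that is meaningful for all designs. Given $\mathbf x_1,\dots,\mathbf x_n$, let

$$\mathcal M(\mathbf b)=\{(G(\mathbf x_i^\top\mathbf b))_{i=1}^n:G\in\mathcal G\},\qquad \delta(\mathbf g,\mathbf b)=\min_{\mathbf h\in\mathcal M(\mathbf b)}\|\mathbf g-\mathbf h\|_1 .$$

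If $\boldsymbol\mu=(\mu_i)_{i=1}^n$ contains the true choice probabilities, the *index error* of $\mathbf b$ is $d(\mathbf b)/n$, where

$$d(\mathbf b)=\delta(\boldsymbol\mu,\mathbf b)=\min_{G\in\mathcal G}\sum_{i=1}^n|\mu_i-G(\mathbf x_i^\top\mathbf b)|. \tag{2}$$

Section 4.2 shows that this loss controls the angle between $\mathbf b$ and $\boldsymbol\beta_0$ under a mild condition on the design.

An *edit* inserts an arbitrary observation, deletes an observation, or changes one response. An *$m$-edit* of a sample is the result of at most $m$ edits, which may be chosen after seeing the sample. Replacing an observation entirely counts as two edits. We write $n$ for the size of the clean sample and $N$ for the size of the observed one. The loss (2) always refers to the clean sample.

### 2.1. Maximum rank correlation

A natural link-free candidate is Han's (1987) estimator, which maximizes

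$$\sum_{i,j}I(y_i>y_j)\,I(\mathbf x_i^\top\mathbf b>\mathbf x_j^\top\mathbf b).$$

Although it uses only ranks, its error is not uniformly linear in $m$. Let $1\le k<n/4$. Take $k$ observations at $(1,1)$ with response 1, $k$ at $(1,0)$ with response 0, and $n-2k$ at $(0,0)$ with response 0. These data follow (1) with a step link. Insert $m=\lceil2k^2/n\rceil$ observations at $(0,-1)$ with response 1.

If $b_2\ge0$, the criterion is at most $k(n-2k)+k^2$. If $b_2<0<b_1+b_2$, it equals $k(n-2k)+m(n-2k)$, which is larger. Every maximizer therefore reverses the first two groups and has $d(\mathbf b)\ge k$. For $k\ge\sqrt n$, a contamination fraction $\varepsilon=m/n$ thus causes an index error of order $\sqrt\varepsilon$.

### 2.2. Adaptive minimax order-violation estimator

Consider any sample $(\mathbf x_i,y_i)_{i=1}^N$ and vectors $\mathbf b,\mathbf c\in\mathbb R^p$. The sets $\{i:\mathbf x_i^\top\mathbf b>s\}$, $s\in\mathbb R$, are called the *upper sets* of $\mathbf b$. For $A\subseteq\{1,\dots,N\}$, let

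$$f_{\mathbf b}(A)=\min\{|A\triangle B|:B\text{ is an upper set of }\mathbf b\}.$$

List the observations as $i_1,\dots,i_N$ in decreasing order of $\mathbf x_i^\top\mathbf c$ and put

$$w_{i_t}(\mathbf b,\mathbf c)=f_{\mathbf b}(\{i_1,\dots,i_t\})-f_{\mathbf b}(\{i_1,\dots,i_{t-1}\}). \tag{3}$$

If there are ties, average (3) over all admissible lists. The weights do not involve the responses. The *order-violation statistic* is

$$T(\mathbf b,\mathbf c)=\sum_{i=1}^Nw_i(\mathbf b,\mathbf c)\,y_i .$$

**Lemma 1** *For every sample and all $\mathbf b,\mathbf c$, the weights $w_i=w_i(\mathbf b,\mathbf c)$ have the following properties.*

*(i) $|w_i|\le1$ and $\sum_iw_i=0$.*

*(ii) $\sum_iw_ig_i\le\delta(\mathbf g,\mathbf b)$ for all $\mathbf g\in[0,1]^N$, with equality for all $\mathbf g\in\mathcal M(\mathbf c)$.*

*(iii) One edit, followed by recomputation of the weights, changes $T(\mathbf b,\mathbf c)$ by at most 1.*

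By (ii), a single weight vector measures the error of $\mathbf b$ exactly for all links at once, so no search over links is needed. By (iii), outliers cannot steer the weights of the good observations. Formula (3) is Edmonds' (1970) greedy construction for a submodular function. Part (ii) combines it with the level-set decomposition of the $L_1$ distance to monotonicity (see Berman et al. 2014). Hore et al. (2025) use related contrasts over matched pairs to test conditional independence under isotonicity.

Define

$$S(\mathbf b)=\max_{\mathbf c}T(\mathbf b,\mathbf c), \tag{4}$$

where $\mathbf c$ runs over the vectors that give distinct index values to distinct observed $\mathbf x_i$. The function $S$ takes finitely many values. Any minimizer is called a *minimax order-violation estimator* (MOVE). Minimizing the worst pairwise comparison follows Yatracos (1985).

To obtain efficiency, we keep a classical estimate whenever it passes a robust check, an idea used in linear regression by Maronna and Yohai (2015). Fix a working link $F_0\in\mathcal G$, and let $(\tilde a,\tilde{\boldsymbol\beta})$ be the MLE in the model $F_0(a+\mathbf x^\top\mathbf b)$. Let $\check{\boldsymbol\beta}$ be a semiparametric estimator, such as that of Klein and Spady (1993), signed so that the link increases. Let $\hat G_{\mathbf b}$ minimize $\sum_i\{y_i-G(\mathbf x_i^\top\mathbf b)\}^2$ over $G\in\mathcal G$, and put

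$$R(a,\mathbf b)=\sum_{i=1}^N|F_0(a+\mathbf x_i^\top\mathbf b)-\hat G_{\mathbf b}(\mathbf x_i^\top\mathbf b)|,\qquad\lambda_N=\sqrt{3Np\ln N}.$$

The *adaptive MOVE* $(\hat{\boldsymbol\beta},\hat F)$ is defined as follows. A step is skipped if the estimate it uses does not exist.

1. If $S(\tilde{\boldsymbol\beta})\le2\lambda_N$ and $R(\tilde a,\tilde{\boldsymbol\beta})\le4\lambda_N+8N^{2/3}$, report the MLE: $\hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta}$ and $\hat F=F_0(\tilde a+\cdot)$.
2. Otherwise, if $S(\check{\boldsymbol\beta})\le2\lambda_N$, report $\hat{\boldsymbol\beta}=\check{\boldsymbol\beta}$ and $\hat F=\hat G_{\hat{\boldsymbol\beta}}$.
3. Otherwise, report a minimizer $\hat{\boldsymbol\beta}$ of $S$ and $\hat F=\hat G_{\hat{\boldsymbol\beta}}$.

The procedure does not use the number of edits.

## 3. PROPERTIES OF ADAPTIVE MOVE

Each result below names the assumptions it needs. Throughout, $n\ge2$, and outer probability is used where measurability is in doubt.

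**Assumptions**

1. Given the clean regressors $\mathbf x_1,\dots,\mathbf x_n$, the clean responses are independent, with success probabilities $\mu_1,\dots,\mu_n$.
2. The clean observations are i.i.d. and follow (1). The function $\mu(\mathbf x)=F(\mathbf x^\top\boldsymbol\beta_0)$ satisfies $\kappa=\min_aE|\mu(\mathbf x)-a|>0$.
3. The law $P_{\mathbf x}$ of the regressors satisfies $P_{\mathbf x}\ge\alpha Q$ for some $\alpha>0$ and some distribution $Q$ that is spherically symmetric about a point.

Assumption 1 does not restrict the design and does not require (1). Departures from (1), such as heteroscedasticity, are measured by $d_*=\min_{\mathbf b}d(\mathbf b)$, which is zero if $\mu_i=F(\mathbf x_i^\top\boldsymbol\beta_0)$. Assumption 2 implies Assumption 1 with $d_*=0$. Assumption 3 holds whenever the regressors have a density bounded away from zero on some ball.

### 3.1. Error bound and breakdown point

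The main result holds in finite samples and for all amounts of contamination simultaneously.

**Theorem 1** *Under Assumption 1, the following holds with probability at least $1-3n^{-2p}$. For every $m\ge0$ and every $m$-edit of the clean sample, the adaptive MOVE computed from the edited sample satisfies*

$$d(\hat{\boldsymbol\beta})\le3d_*+2m+5\lambda_n, \tag{5}$$

$$\sum_{i=1}^n|\hat F(\mathbf x_i^\top\hat{\boldsymbol\beta})-\mu_i|\le6d_*+5m+19\lambda_n+21n^{2/3}. \tag{6}$$

*This is true whatever values the estimates $(\tilde a,\tilde{\boldsymbol\beta})$ and $\check{\boldsymbol\beta}$ take.*

The nonparametric term $n^{2/3}$ enters the bound for the fitted probabilities but not the bound for the index. Neither bound depends on moments, leverage, or smoothness.

Under Assumption 2, the population index error is

$$D(\mathbf b)=\inf_{G\in\mathcal G}E|\mu(\mathbf x)-G(\mathbf x^\top\mathbf b)|.$$

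Its largest value is $D(\mathbf 0)=\kappa$. We regard an estimate as broken down when it is no more informative than the zero vector. For any estimator $\mathbf b_n$, define the maximum bias and the breakdown point by

$$\operatorname{Bias}(\varepsilon)=\inf\Big\{r:P\Big(\sup_{\lfloor\varepsilon n\rfloor\text{-edits}}D(\mathbf b_n)>r\Big)\to0\Big\},\qquad\varepsilon^*=\sup\{\varepsilon:\operatorname{Bias}(\varepsilon)<\kappa\}.$$

Call an estimator *link-free consistent* at $P_{\mathbf x}$ if its population index error tends to zero in probability for clean i.i.d. data from every model (1) with this regressor law.

**Theorem 2** *Let $p$ be fixed and let Assumption 2 hold.*

*(i) The adaptive MOVE is link-free consistent, has $\operatorname{Bias}(\varepsilon)\le\min\{2\varepsilon,\kappa\}$ for all $\varepsilon\ge0$, and has $\varepsilon^*\ge\kappa/2$.*

*(ii) Suppose also that $p\ge2$, that $P_{\mathbf x}$ has a density, and that Assumption 3 holds. Then every link-free consistent estimator has $\operatorname{Bias}(\varepsilon)\ge\min\{\varepsilon,\kappa\}$ for all $\varepsilon\ge0$, and $\varepsilon^*\le\kappa$.*

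Under the conditions of (ii), the estimator is thus within a factor of two of the optimum at each design, link, and contamination level. This is the factor familiar from minimum-distance functionals (Donoho and Liu 1988).

Čížek (2007) considers insertions only, and declares breakdown when the estimate tends to zero or infinity. An estimate pointing in the wrong direction has not broken down in that sense, whereas it has in ours. The value $\kappa/2$ is therefore not numerically comparable with his upper limit of $1/3$.

### 3.2. Asymptotic distribution

On clean data, the checks leave the appropriate classical estimator unchanged.

**Theorem 3** *Let $p$ be fixed, let Assumption 2 hold with a Lipschitz link $F$ and $E\|\mathbf x\|<\infty$, and let there be no contamination.*

*(i) If $F=F_0(a_0+\cdot)$ and the MLE is $\sqrt n$-consistent for $(a_0,\boldsymbol\beta_0)$, then the adaptive MOVE equals the MLE with probability tending to one.*

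*(ii) If $\inf_{a,\mathbf b}E|F_0(a+\mathbf x^\top\mathbf b)-\mu(\mathbf x)|>0$ and $\check{\boldsymbol\beta}$ is $\sqrt n$-consistent for a positive multiple of $\boldsymbol\beta_0$, then $P(\hat{\boldsymbol\beta}=\check{\boldsymbol\beta})\to1$.*

In case (i), the whole coefficient vector, including intercept and scale, has the limit distribution of MLE. In case (ii), under the conditions of Klein and Spady (1993), their estimator passes its semiparametric efficiency on to $\hat{\boldsymbol\beta}$. These are limits at a fixed distribution, and we do not claim uniformity over links approaching $F_0$.

### 3.3. Dependent data

Čížek (2007) allows serial dependence, and a modification of the estimator does so too. Suppose the data cover periods $1,\dots,n$ and every observation, including an inserted one, carries one of these dates. Split the data into $q=\lceil n^{1/4}\rceil$ groups by date modulo $q$. Replace $S$ and $R$ by the sums of their values in the groups, with empty groups contributing zero. Replace all three thresholds by $n^{4/5}$. We call the result the *split adaptive MOVE*.

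**Theorem 4** *In Assumption 2, replace independence by absolute regularity with mixing coefficients $O(1/k)$ at lag $k$, keeping the observations identically distributed. Then Theorems 2(i) and 3 hold for the split adaptive MOVE.*

Assumptions 1–8 of Čížek (2007) imply this mixing rate, the moment condition, and the $\sqrt n$-consistency of MLE. They also imply that $F$ is Lipschitz, because concavity of $\ln F$ and $\ln(1-F)$ and $F(0)=1/2$ give $F'\le2F'(0)$. The split estimator is therefore efficient wherever his Theorem 3 applies, and its bias bound remains valid when the link is wrong.

## 4. FINITE-SAMPLE PROPERTIES

We now examine the sharpness of (5) and translate it into a statement about coefficients.

### 4.1. Lower bounds

**Theorem 5** *Let $\mathbf b_n$ be any estimator. In each statement, the design is fixed and the responses are independent and follow (1).*

*(i) If $n$ is a multiple of $2p$, there is a logit model in which $E\,d(\mathbf b_n)\ge\sqrt{np}/23$ without contamination.*

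*(ii) If $m\le n/2$, there are a model and a change of $m$ responses for which $P\{d(\mathbf b_n)\ge m\}\ge1/2$.*

For $d_*=0$, the contamination term in (5) is thus optimal up to a factor of two. The sampling term is optimal up to a factor of order $\sqrt{\ln n}$, even against estimators that know the link to be logistic.

### 4.2. Angular error

Let $\theta(\mathbf b)\in[0,\pi]$ be the angle between $\mathbf b$ and $\boldsymbol\beta_0$, with $\theta(\mathbf 0)=\pi/2$. Put $\kappa_Q=\min_a\int|\mu-a|\,dQ$.

**Corollary 1** *Under Assumptions 2 and 3 with $\kappa_Q>0$, it holds with probability at least $1-4n^{-2p}$ that, for all $m$ and all $m$-edits,*

$$\min\Big\{\theta(\hat{\boldsymbol\beta}),\frac\pi2\Big\}\le\frac{\pi}{\alpha\kappa_Q}\Big(\frac mn+15\sqrt{\frac{p\ln n}{n}}\Big).$$

For spherical designs, including those without a mean, one can take $\alpha\kappa_Q=\kappa$. In general it suffices that the design density is bounded away from zero on one ball on which $\mu$ is not almost everywhere constant.

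## 5. CONCLUSION

Robustness and efficiency can be combined in binary-choice regression without knowing the link. With conditionally independent responses, the adaptive MOVE estimates the index at the parametric rate, up to a logarithm, for every design and monotone link, and its error grows linearly with the contamination. Under the conditions of Theorem 3, it loses no efficiency on clean data.

Several questions remain. We do not know whether the factor $\sqrt{\ln n}$ or the factor two can be removed. Exhaustive computation of (4) and its minimizer takes $N^{O(p)}$ operations, which is polynomial only for fixed $p$. Finally, the thresholds are conservative, and their calibration for small samples has not been studied here.

## A. Auxiliary results

We use the following standard facts.

**(F1)** If a function of $n$ independent variables changes by at most 1 when one argument changes, it exceeds its mean by more than $t$ with probability at most $e^{-2t^2/n}$ (Devroye et al. 1996, Theorem 9.2). For $t=\lambda_n$, this bound is $n^{-6p}$.

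**(F2)** If a class of sets picks out at most $s$ subsets of any $n$ points, the empirical measure $P_n$ of an i.i.d. sample satisfies $P\{\sup_A|P_n(A)-P(A)|>t\}\le8se^{-nt^2/32}$ (ibid., Theorem 12.5).

**(F3)** The isotonic regression $\Pi\mathbf z$ of a real vector $\mathbf z$ on an index preserves $\sum_iz_i$. Its $i$th entry is $\min_L\max_U\bar z_{L\cap U}=\max_U\min_L\bar z_{L\cap U}$. Here $U$ runs over the upper sets containing $i$, $L$ runs over the complements of upper sets with $i\in L$, and the bar denotes an average (Robertson et al. 1988, Chapter 1).

**(F4)** For independent centered $\xi_j$ with variances $\sigma_j^2$, Hájek and Rényi (1955) show that

$$P\Big(\max_{s\ge r}\frac1s\Big|\sum_{j\le s}\xi_j\Big|\ge t\Big)\le\frac1{t^2}\Big(\frac1{r^2}\sum_{j\le r}\sigma_j^2+\sum_{j>r}\frac{\sigma_j^2}{j^2}\Big).$$

**(F5)** Terms of an absolutely regular sequence that are spaced $q$ periods apart can be coupled, on an enlarged probability space, with independent variables having the same marginal laws. Each term differs from its copy with probability at most the mixing coefficient at lag $q$ (Berbee 1979; Doukhan et al. 1995).

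Write

$$e(a,\mathbf b)=\sum_{i=1}^n|F_0(a+\mathbf x_i^\top\mathbf b)-\mu_i|,\qquad\bar e(a,\mathbf b)=E|F_0(a+\mathbf x^\top\mathbf b)-\mu(\mathbf x)|.$$

Note that $d(\mathbf b)\le e(a,\mathbf b)$ and $D(\mathbf b)\le\bar e(a,\mathbf b)$.

**Lemma 2** *Under Assumption 1, with probability at least $1-3n^{-2p}$, the following holds for all $a,\mathbf b,m$ and all $m$-edits, where $S$, $\hat G_{\mathbf b}$, and $R$ are computed from the edited sample:*

$$d(\mathbf b)-2d_*-m-\lambda_n\le S(\mathbf b)\le d(\mathbf b)+m+\lambda_n, \tag{7}$$

$$\sum_{i=1}^n|\hat G_{\mathbf b}(\mathbf x_i^\top\mathbf b)-\mu_i|\le2d(\mathbf b)+m+\lambda_n+8n^{2/3}, \tag{8}$$

$$|R(a,\mathbf b)-e(a,\mathbf b)|\le2d(\mathbf b)+2m+\lambda_n+8n^{2/3}. \tag{9}$$

**Lemma 3** *For i.i.d. data from (1), with probability at least $1-n^{-2p}$, both $|d(\mathbf b)-nD(\mathbf b)|$ and $|e(a,\mathbf b)-n\bar e(a,\mathbf b)|$ are at most $12\lambda_n$ for all $a,\mathbf b$.*

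**Lemma 4** *Under Assumptions 2 and 3, $D(\mathbf b)\ge\alpha\kappa_Q\min\{1,2\theta(\mathbf b)/\pi\}$ for all $\mathbf b$.*

## B. Proofs

**Proof of Lemma 1.** Write $f=f_{\mathbf b}$ and $V=\{1,\dots,N\}$. Fix one admissible list and put $A_t=\{i_1,\dots,i_t\}$. Parts (i) and (ii) are preserved by averaging over lists.

(i) Adding one element to $A$ changes $f(A)$ by at most 1, and $f(\emptyset)=f(V)=0$.

(ii) Checking one element at a time shows that, for any four sets,

$$|(A\cup A')\triangle(B\cup B')|+|(A\cap A')\triangle(B\cap B')|\le|A\triangle B|+|A'\triangle B'|.$$

Upper sets are closed under unions and intersections. Hence $f$ is submodular: $f(A\cup A')+f(A\cap A')\le f(A)+f(A')$. For $i_t\in A$, it follows that

$$w_{i_t}=f(A_t)-f(A_{t-1})\le f(A\cap A_t)-f(A\cap A_{t-1}).$$

Summing gives $\sum_{i\in A}w_i\le f(A)$. Equality holds for $A=A_t$ by (3).

For $\mathbf g\in[0,1]^N$, let $H_u=\{i:g_i>u\}$. We claim that

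$$\delta(\mathbf g,\mathbf b)=\int_0^1f(H_u)\,du. \tag{10}$$

For $\mathbf h\in\mathcal M(\mathbf b)$, we have $\|\mathbf g-\mathbf h\|_1=\int_0^1|H_u\triangle\{i:h_i>u\}|\,du$, which proves "$\ge$". Conversely, choose a nearest upper set $B_u$ for each of the finitely many sets $H_u$. Then $\mathbf h=\int_0^1\mathbf 1_{B_u}\,du$ lies in $\mathcal M(\mathbf b)$, and the triangle inequality proves "$\le$".

Therefore $\sum_iw_ig_i=\int_0^1\sum_{i\in H_u}w_i\,du\le\delta(\mathbf g,\mathbf b)$. If $\mathbf g\in\mathcal M(\mathbf c)$, every $H_u$ is one of the $A_t$, so equality holds.

(iii) A changed response is covered by (i), and an insertion reverses a deletion. So delete observation $j$, and let $f'$ and $w_i'$ refer to the remaining sample and the remaining list. The new upper sets are the sets $B\setminus\{j\}$. Consequently,

$$f'(A)=\min\{f(A),f(A\cup\{j\})\},\qquad A\subseteq V\setminus\{j\}.$$

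Let $C_t$ contain the first $t$ members of the remaining list, and suppose that $r$ observations precede $j$ in the full list. Put $\Delta_t=f(C_t\cup\{j\})-f(C_t)$. Then $\Delta_r=w_j$, and $\Delta_t$ is non-increasing by submodularity. In terms of positive and negative parts,

$$f'(C_t)=f(C_t)-\Delta_t^-=f(C_t\cup\{j\})-\Delta_t^+ .$$

For the $t$th member $i$ of the remaining list, this gives

$$|w_i'-w_i|=\begin{cases}\Delta_t^--\Delta_{t-1}^-,&t\le r,\\ \Delta_{t-1}^+-\Delta_t^+,&t>r.\end{cases}$$

Both parts telescope, so $\sum_{i\ne j}|w_i'-w_i|\le\Delta_r^-+\Delta_r^+=|w_j|\le1$. With $w_j'=0$, we get $\|\mathbf w-\mathbf w'\|_1\le2$. Since both vectors sum to zero,

$$\Big|\sum_i(w_i-w_i')y_i\Big|=\Big|\sum_i(w_i-w_i')(y_i-\tfrac12)\Big|\le1 .$$

Deleting $j$ from a uniformly random admissible list gives a uniformly random admissible list of the remaining sample. The bound therefore survives averaging. $\square$

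**Proof of Lemma 2.** Condition on the clean regressors and write $\boldsymbol\xi=\mathbf y-\boldsymbol\mu$.

*Number of orderings.* The ordering of the clean sample by $\mathbf b$, ties included, is determined by the signs of the $K=n(n-1)/2$ linear forms $(\mathbf x_i-\mathbf x_j)^\top\mathbf b$. Let $\phi(K,p)$ be the largest number of sign patterns of $K$ linear forms on $\mathbb R^p$. A new hyperplane splits each face that it cuts into three, so

$$\phi(K,p)\le\phi(K-1,p)+2\phi(K-1,p-1),\qquad\phi(0,p)=\phi(K,0)=1 .$$

Induction gives $\phi(K,p)\le(2K+1)^p\le n^{2p}$.

*Proof of (7).* The clean sample has at most $n^{4p}$ different weight vectors $\mathbf w(\mathbf b,\mathbf c)$. By (F1), all of them satisfy $|\mathbf w^\top\boldsymbol\xi|\le\lambda_n$ outside an event of probability at most $2n^{-2p}$. By Lemma 1(iii), the statistic computed from any $m$-edit then satisfies

$$|T(\mathbf b,\mathbf c)-\mathbf w(\mathbf b,\mathbf c)^\top\boldsymbol\mu|\le m+\lambda_n\quad\text{for all }\mathbf b,\mathbf c,$$

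where $\mathbf w$ still denotes the clean weights. Lemma 1(ii) gives the upper bound in (7).

For the lower bound, choose $\mathbf b_*$ and $\mathbf g\in\mathcal M(\mathbf b_*)$ with $\|\boldsymbol\mu-\mathbf g\|_1=d_*$. The vectors allowed in (4) are dense. Take one, $\mathbf c$, so close to $\mathbf b_*$ that all strict inequalities between the clean values $\mathbf x_i^\top\mathbf b_*$ are preserved. Then $g_i>g_j$ implies $\mathbf x_i^\top\mathbf c>\mathbf x_j^\top\mathbf c$, so $\mathbf g\in\mathcal M(\mathbf c)$. By Lemma 1,

$$\mathbf w(\mathbf b,\mathbf c)^\top\boldsymbol\mu\ge\delta(\mathbf g,\mathbf b)-d_*\ge d(\mathbf b)-2d_* .$$

*Proof of (8) for $m=0$.* Let $\Pi$ be isotonic regression on $\mathbf x_i^\top\mathbf b$. By (F3), it preserves the coordinatewise order and sums. As in Crandall and Tartar (1980),

$$\sum_i(\Pi\mathbf z-\Pi\mathbf z')_i^+\le\sum_i\{\Pi(\mathbf z\vee\mathbf z')-\Pi\mathbf z'\}_i=\sum_i(z_i-z_i')^+ .$$

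Hence $\|\Pi\mathbf z-\Pi\mathbf z'\|_1\le\|\mathbf z-\mathbf z'\|_1$.

The risk calculation is of the type used by Zhang (2002). Let $k=\lceil n^{1/3}/2\rceil\le n^{1/3}$. Rounding a minimizer in (2) gives $\mathbf h\in\mathcal M(\mathbf b)$ with at most $k$ distinct values and $\|\mathbf h-\boldsymbol\mu\|_1\le d(\mathbf b)+n/(2k)$. By the contraction property,

$$\|\Pi\mathbf y-\boldsymbol\mu\|_1\le2d(\mathbf b)+n/k+\|\Pi(\mathbf h+\boldsymbol\xi)-\mathbf h\|_1 .$$

Number the observations by increasing index, and let $\{s,\dots,t\}$ be a maximal block on which $\mathbf h$ is constant. For $i$ in this block, use $L=\{1,\dots,t\}$ and $U=\{s,\dots,n\}$ in the two formulas of (F3). This yields

$$\min_{v\ge i}\bar\xi_{[s,v]}\le\{\Pi(\mathbf h+\boldsymbol\xi)\}_i-h_i\le\max_{u\le i}\bar\xi_{[u,t]} .$$

The variances are at most $1/4$. By (F4), the largest absolute average over intervals with one fixed end and length at least $r$ has mean at most $\int_0^\infty\min\{1,(2rz^2)^{-1}\}\,dz=\sqrt{2/r}$. A block of length $\ell$ therefore contributes at most $2\sum_{r\le\ell}\sqrt{2/r}\le4\sqrt{2\ell}$ in expectation. Summing over blocks,

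$$E\|\Pi\mathbf y-\boldsymbol\mu\|_1\le2d(\mathbf b)+n/k+4\sqrt{2nk}\le2d(\mathbf b)+8n^{2/3}.$$

Changing one response changes $\|\Pi\mathbf y-\boldsymbol\mu\|_1$ by at most 1. Applying (F1) to each of the at most $n^{2p}$ orderings proves (8) for $m=0$ and all $\mathbf b$, outside an event of probability at most $n^{-4p}$.

*Proof of (8) for general $m$.* Let $\hat G^0_{\mathbf b}$ be the fit to the clean sample. Pool the clean observations with the inserted ones that are present in the edited sample, and define two response vectors on the pool:

- $\mathbf z$ contains the edited responses, completed by $\hat G_{\mathbf b}(\mathbf x_i^\top\mathbf b)$ at the deleted points;
- $\mathbf z'$ contains the clean responses, completed by $\hat G^0_{\mathbf b}(\mathbf x_i^\top\mathbf b)$ at the inserted points.

Adding points with zero residual leaves a least squares fit optimal. The isotonic regressions of $\mathbf z$ and $\mathbf z'$ on the pool are thus given by $\hat G_{\mathbf b}$ and $\hat G^0_{\mathbf b}$. Since $\|\mathbf z-\mathbf z'\|_1\le m$, the contraction property gives $\sum_{i=1}^n|(\hat G_{\mathbf b}-\hat G^0_{\mathbf b})(\mathbf x_i^\top\mathbf b)|\le m$, and (8) follows.

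*Proof of (9).* Taking the sum that defines $R$ over the clean instead of the observed regressors changes it by at most $m$. Now use (8) and the triangle inequality. $\square$

**Proof of Lemma 3.** For $G\in\mathcal G$, put $A_u=\{\mathbf x:\mu(\mathbf x)>u\}$ and $B_u=\{\mathbf x:G(\mathbf x^\top\mathbf b)>u\}$. Then

$$|\mu(\mathbf x)-G(\mathbf x^\top\mathbf b)|=\int_0^1I(\mathbf x\in A_u\triangle B_u)\,du. \tag{11}$$

Both sets are half-spaces, where we include $\emptyset$ and $\mathbb R^p$. By the count of orderings, half-spaces pick out at most $(n+1)n^{2p}\le n^{4p}$ subsets of $n$ points. Their symmetric differences pick out at most $n^{8p}$.

By (F2), the empirical and true probabilities of all these differences agree to within $12\lambda_n/n$, outside an event of probability at most $8n^{8p-13.5p}\le n^{-2p}$. By (11), the same bound holds for the empirical and true means of $|\mu(\mathbf x)-G(\mathbf x^\top\mathbf b)|$, uniformly in $G$ and $\mathbf b$. Both claims follow. $\square$

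**Proof of Lemma 4.** Move the center of $Q$ to the origin and scale $\boldsymbol\beta_0$ to unit length. Taking $a$ to be a median of $\mu$ under $Q$ shows that

$$\kappa_Q=\int_0^1\min\{Q(A_u),1-Q(A_u)\}\,du. \tag{12}$$

Write $\theta=\theta(\mathbf b)$. By (11), (12), and $P_{\mathbf x}\ge\alpha Q$, it suffices to prove that $A=A_u$ and $B=B_u$ satisfy

$$Q(A\triangle B)\ge\min\{1,2\theta/\pi\}\min\{Q(A),1-Q(A)\}.$$

Replacing $(A,B)$ by $(-A^c,-B^c)$ if necessary, we may assume that $A\subseteq\{\mathbf x:\mathbf x^\top\boldsymbol\beta_0>0\}$.

If $\theta\ge\pi/2$, the reflection $\mathbf x\mapsto\mathbf x-2(\mathbf x^\top\boldsymbol\beta_0)\boldsymbol\beta_0$ preserves $Q$ and maps $A\cap B$ into $B\setminus A$. Hence $Q(A\triangle B)\ge Q(A\setminus B)+Q(A\cap B)=Q(A)$.

If $0<\theta<\pi/2$, project onto the plane spanned by $\boldsymbol\beta_0$ and $\mathbf b$, and condition on the length of the projection. Length zero contributes nothing to $Q(A)$. Otherwise the projection is uniform on a circle, on which $A$ is an arc of angular length $2\psi\le\pi$ centered at the direction of $\boldsymbol\beta_0$.

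Reflection in the axis $\mathbf b$ fixes $B$ and maps $A$ to an arc $A'$ whose center is at angular distance $2\theta$ from that of $A$. In angular length,

$$|A\triangle B|\ge\tfrac12|A\triangle A'|=2\min\{\psi,\theta\}\ge(2\theta/\pi)\,2\psi .$$

Integration over the radius gives $Q(A\triangle B)\ge(2\theta/\pi)Q(A)$. The case $\theta=0$ is trivial. $\square$

**Proof of Theorem 1.** Work on the event of Lemma 2. Both left-hand sides are at most $n$, so we may assume $m<n$. Then $1\le N\le2n$, $\lambda_N\le2\lambda_n$, and $8N^{2/3}\le13n^{2/3}$.

In Steps 1 and 2, $S(\hat{\boldsymbol\beta})\le4\lambda_n$, and (7) gives

$$d(\hat{\boldsymbol\beta})\le2d_*+m+5\lambda_n. \tag{13}$$

In Step 3, $S(\hat{\boldsymbol\beta})\le S(\mathbf b_*)\le d_*+m+\lambda_n$, and (7) gives $d(\hat{\boldsymbol\beta})\le3d_*+2m+2\lambda_n$. This proves (5).

In Steps 2 and 3, (6) follows from (5) and (8). In Step 1, the check on $R$, (9), and (13) give

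$$e(\tilde a,\tilde{\boldsymbol\beta})\le(8\lambda_n+13n^{2/3})+2(2d_*+m+5\lambda_n)+2m+\lambda_n+8n^{2/3}.$$

The right-hand side is $4d_*+4m+19\lambda_n+21n^{2/3}$. $\square$

**Proof of Theorem 2.** (i) By Theorem 1 and Lemma 3, for i.i.d. data from any model (1), it holds with probability at least $1-4n^{-2p}$ that

$$D(\hat{\boldsymbol\beta})\le(2m+17\lambda_n)/n\quad\text{for all }m\text{ and all }m\text{-edits}. \tag{14}$$

Since $\lambda_n/n\to0$ and $D\le\kappa$, the claims follow.

(ii) The function $D$ is invariant under positive scaling. It is also continuous on the unit sphere. Indeed, a level-set decomposition as in (11) gives, for all $G\in\mathcal G$ and $\eta>0$,

$$E|G(\mathbf x^\top\mathbf b)-G(\mathbf x^\top\mathbf b')|\le\sup_sP(|\mathbf x^\top\mathbf b-s|\le\eta)+P(|\mathbf x^\top(\mathbf b-\mathbf b')|>\eta).$$

Let first $\mathbf b'\to\mathbf b$ and then $\eta\to0$, using that $\mathbf x^\top\mathbf b$ has no atoms.

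Next, $D(\boldsymbol\beta_0)=0$ and $D(-\boldsymbol\beta_0)=\kappa$. For the second identity, note that half-spaces $A_u,B_u$ with opposite normals either are disjoint or cover $\mathbb R^p$. Their symmetric difference thus contains $A_u$ or $A_u^c$. Now apply (11), and (12) with $P_{\mathbf x}$ in place of $Q$.

Fix $0<r<\min\{\varepsilon,\kappa\}$. The sphere is connected, so $D(\mathbf b)=r$ for some unit vector $\mathbf b$. Choose a strictly increasing $G\in\mathcal G$ with $E|\mu(\mathbf x)-G(\mathbf x^\top\mathbf b)|<\varepsilon$. Such a link is obtained by mixing a nearly optimal one with a small multiple of the logistic function.

With independent uniform variables $U_i$, put $y_i=I\{U_i\le\mu(\mathbf x_i)\}$ and $y_i'=I\{U_i\le G(\mathbf x_i^\top\mathbf b)\}$. With probability tending to one, the second sample is an $\lfloor\varepsilon n\rfloor$-edit of the first. It is also a clean sample from the model $(\mathbf b,G)$. That model has $\kappa_Q>0$, because $Q$ has a density and $G$ is strictly increasing.

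Link-free consistency and Lemma 4, applied to that model, show that the direction of the estimate computed from the second sample tends to $\mathbf b$ in probability. By continuity, its error $D$ in the original model tends to $r$. Hence $\operatorname{Bias}(\varepsilon)\ge r$. Let $r\uparrow\min\{\varepsilon,\kappa\}$. $\square$

**Proof of Theorem 3.** Work on the events of Lemmas 2 and 3 with $m=0$. Let $C$ be a Lipschitz constant of $F$.

(i) We have

$$d(\tilde{\boldsymbol\beta})\le e(\tilde a,\tilde{\boldsymbol\beta})\le C\sum_{i=1}^n\big(|\tilde a-a_0|+\|\mathbf x_i\|\,\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|\big)=O_P(\sqrt n).$$

This is at most $\lambda_n$ with probability tending to one. In that case, (7) and (9) give $S(\tilde{\boldsymbol\beta})\le2\lambda_n$ and $R(\tilde a,\tilde{\boldsymbol\beta})\le4\lambda_n+8n^{2/3}$, so Step 1 applies.

(ii) If Step 1 applies, (6) and Lemma 3 give $\bar e(\tilde a,\tilde{\boldsymbol\beta})\le(31\lambda_n+21n^{2/3})/n$. This is impossible for large $n$, since $\inf\bar e>0$.

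Let $s\boldsymbol\beta_0$, $s>0$, be the limit of $\check{\boldsymbol\beta}$. Using the link $F(\cdot/s)$ in (2) gives $d(\check{\boldsymbol\beta})=O_P(\sqrt n)$. By (7), Step 2 applies with probability tending to one. $\square$

**Proof of Theorem 4.** Apply (F5) in each group to obtain an i.i.d. sample from (1). The total number $W$ of observations that differ from their copies has mean $O(n/q)=O(n^{3/4})$. After any $m$-edit, group $j$ is an $m_j$-edit of its i.i.d. copy, with $\sum_jm_j\le m+2W$.

The group sizes $n_j$ are of order $n^{3/4}$. Lemmas 2 and 3 therefore hold for all the copies outside an event of probability at most $4\sum_jn_j^{-2p}\to0$. Independence between groups is not needed. Moreover, $\sum_j(\lambda_{n_j}+n_j^{2/3})=O(n^{3/4})$. Summing (7) and (9) over the groups shows that the split statistics satisfy

$$|S(\mathbf b)-nD(\mathbf b)|\le m+\rho_n,\qquad|R(a,\mathbf b)-n\bar e(a,\mathbf b)|\le2nD(\mathbf b)+2m+\rho_n, \tag{15}$$

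where $\rho_n=O_P(n^{3/4})$ does not depend on $a$, $\mathbf b$, or the edits.

By (15), $nD(\hat{\boldsymbol\beta})\le n^{4/5}+m+\rho_n$ in Steps 1 and 2. In Step 3, comparison with $\boldsymbol\beta_0$ gives $nD(\hat{\boldsymbol\beta})\le2m+2\rho_n$. This proves the analogue of Theorem 2(i).

Now let $m=0$. In case (i) of Theorem 3, $D(\tilde{\boldsymbol\beta})\le\bar e(\tilde a,\tilde{\boldsymbol\beta})=O_P(n^{-1/2})$. Both statistics in Step 1 are then $O_P(n^{3/4})$ and pass their checks with probability tending to one.

In case (ii), acceptance in Step 1 and (15) would imply $\bar e(\tilde a,\tilde{\boldsymbol\beta})\le3(n^{4/5}+\rho_n)/n$. The probability of this tends to zero. Finally, $D(\check{\boldsymbol\beta})=O_P(n^{-1/2})$, so $S(\check{\boldsymbol\beta})=O_P(n^{3/4})$ and Step 2 applies with probability tending to one. $\square$

**Proof of Theorem 5.** (i) We use Assouad's method. Put $k=n/(2p)$ observations at each of the points $\pm\mathbf e_j$, $j=1,\dots,p$, where $\mathbf e_j$ is the $j$th unit vector. Let $\gamma=1/(8\sqrt k)$. For $\boldsymbol\sigma\in\{-1,1\}^p$, let $\mu_i=1/2+\gamma\mathbf x_i^\top\boldsymbol\sigma$. On this design, this is a logit model.

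If $\sigma_jb_j\le0$, the observations at $\pm\mathbf e_j$ contribute at least $2k\gamma$ to the sum in (2), whatever $G$ is. Changing $\sigma_j$ alone gives a Kullback–Leibler divergence of

$$4k\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le32k\gamma^2=\tfrac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly distributed $\boldsymbol\sigma$, each event $\{\sigma_jb_{n,j}\le0\}$ therefore has probability at least $1/4$. The average of $E\,d(\mathbf b_n)$ over $\boldsymbol\sigma$ is at least $pk\gamma/2=\sqrt{2np}/32\ge\sqrt{np}/23$.

(ii) Put $m$ observations at each of $\pm\mathbf e_1$ and the rest at the origin. For $\sigma=\pm1$, let $\mu_i=(1+\sigma x_{i1})/2$, and change the $m$ responses at $\sigma\mathbf e_1$ from 1 to 0. The observed data have the same law for both signs. For one of them, $P(\sigma b_{n,1}\le0)\ge1/2$, and on this event $d(\mathbf b_n)\ge m$. $\square$

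**Proof of Corollary 1.** Combine (14) with Lemma 4, and note that $17\sqrt3/2<15$. $\square$
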